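# A Sharp Worst-Case Penalty Threshold for Constant-Step Proximal Gradient on Densest $k$-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu, Ma and Konar relax the Densest $k$-Subgraph (D$k$S) problem to the hypercube with a penalty of weight $\lambda$. They prove that a non-convex proximal gradient method attains stationarity residual $O(J^{-1/2})$ within $J$ iterations. We determine how far this guarantee can be improved under their conditions on step sizes and extrapolation. Let $L$ be twice the spectral norm of the adjacency matrix, and let the step size be $1/(cL)$ for a fixed $c>1$.

If $\lambda\ge(1+\epsilon)(1+c)L$ with $0<\epsilon\le1$, the method reaches a binary critical point in $O(\epsilon^{-2}(k+\log n))$ iterations from every start. If $\lambda=\beta L$ with $1<\beta<1+c$, then for every $J$ there are an unweighted graph on $n=O(\log J)$ vertices and a schedule-dependent start for which the residual stays $\Omega(1/(\sqrt J\log J))$ for $J$ iterations. On this graph the penalty preserves both global and local optima. The worst-case iteration count therefore jumps from at most linear to exponential at $\lambda=(1+c)L$.

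With $\lambda/L$ in any prescribed subinterval of $(0,1)$, we obtain the same lower bound on bounded-degree graphs, with a globally exact penalty and an explicit start. All lower bounds concern worst-case starts and exact arithmetic.

## Introduction

The D$k$S problem asks for $k$ vertices of a graph that induce as many edges as possible. It is a basic model in graph mining, and it is hard to approximate (Manurangsi 2017). Practical solvers often replace it by a continuous problem with the same optimal solutions and then run a first-order method.

Liu et al. (2025) gave a particularly simple scheme of this kind. They relax the feasible set to $[0,1]^n$ and penalize the $\ell_1$ distance to the indicator vectors of $k$-sets. For a large penalty, the relaxation preserves both global and local optima. Their proximal gradient method (PGM) needs one sparse matrix-vector product and one top-$k$ selection per iteration, and it approaches stationarity at the rate $O(J^{-1/2})$.

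The proof of this rate uses only smoothness, but the problem has much more structure. The objective is quadratic, its coefficients come from a $0/1$ matrix, and all interactions between vertices have the same sign. Discrete local search for D$k$S stops after at most $\binom k2$ improvements. One might therefore expect the PGM to finish in polynomial time as well, at least when the penalty is exact. We show that exactness does not suffice. The deciding comparison is between the penalty, the spectral norm and the step size.

**Contributions:** Let $L=2\|A\|_2$, where $A$ is the adjacency matrix. We consider the schedules analyzed by Liu et al., which have step sizes $c_1L\le1/\eta_\ell\le c_2L$ and small extrapolation weights.

- For $\lambda\ge(1+\epsilon)(1+c_2)L$ with $0<\epsilon\le1$, we replace the sublinear rate by finite termination. A binary critical point is reached in $O(\epsilon^{-2}(k+\log n))$ iterations (Proposition 1).

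- For every fixed ratio $\lambda/L\in(1,1+c_1)$, the rate $J^{-1/2}$ is optimal up to logarithmic factors. This holds on unweighted graphs with only $O(\log J)$ vertices, where both global and local optima are preserved. The start depends on the schedule (Proposition 2). For a constant step size $\eta$, the threshold $\lambda=L+1/\eta$ is thus sharp.

- With $\lambda/L$ in any prescribed subinterval of $(0,1)$, the lower bound holds on bounded-degree graphs with a globally exact penalty. One explicit start works for all schedules (Proposition 3).

- The delay can decide the quality of the output. For the PGM without extrapolation, we give an instance and a start for which a patient two-stage penalty schedule finds a $k$-clique. Raising the penalty within the first $2^{\Omega(n)}$ iterations instead gives edge density $O(1/n)$ (Proposition 4).

**Notation:** Graphs are simple and unweighted and have at least one edge. We write $\mathbf 1_T$ for the indicator vector of a set $T$, and put $\sigma_T=\mathbf 1-2\cdot\mathbf 1_T$ and $\mathcal U_k^n=\{\mathbf 1_T:|T|=k\}$. A *top-$k$ set* of $x$ indexes $k$ largest entries of $x$, and $S_k(x)$ is their sum. Entrywise clipping to $[0,1]$ and to $[0,\infty)$ is written $[\cdot]_0^1$ and $[\cdot]_+$. Unmarked norms are Euclidean or spectral.

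## Related Work

For D$k$S, the closest results are upper bounds. Besides Liu et al. (2025), Lu, Sidiropoulos and Konar (2026) study a diagonally loaded relaxation over $\mathrm{conv}(\mathcal U_k^n)$. They prove finite convergence for a Frank–Wolfe method with added saddle-escaping steps. More generally, error bounds give eventual linear convergence of extrapolated proximal gradient methods with a convex nonsmooth term, with constants that depend on the instance (Wen, Chen and Pong 2017). We know of no earlier superpolynomial iteration bound for either relaxation on unweighted graphs.

The exponent $1/2$ is known to be optimal for general smooth functions (Cartis, Gould and Toint 2010; Carmon et al. 2020). Hamaguchi, Marumo and Takeda (2026) recently proved this for quadratic objectives over suitably chosen convex sets. Their oracle bounds cover all deterministic first-order methods, in dimension polynomial in the number of iterations. Our bound concerns one method, but it holds in logarithmic dimension, over the hypercube, and with a $0/1$ matrix.

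Finding KKT points of box-constrained quadratic programs is CLS-complete (Fearnley et al. 2024), even with two negative eigenvalues (Kontogiannis, Pagourtzis and Panageas 2026). Deligkas, Fasoulakis and Ioannidis (2026) study polynomially bounded coefficients. Hardness of this kind does not explain our examples, because their critical points are easy to find. In Proposition 2, every $k$-set is one.

Our constructions borrow several ideas. The long valley comes from Nesterov's Chebyshev–Rosenbrock functions, analyzed by Gürbüzbalaban and Overton (2012) and by Jarre (2011), who proved that descent paths for the smooth version need exponentially many segments. Encoding a kink by two complementary variables, and propagating residuals backwards through it, follows Fearnley et al. (2024). Removing negative interactions by adding complemented variables is classical (Goldschlager 1977; Hammer, Hansen and Simeone 1984). So is shifting a quadratic form by a multiple of $(\mathbf 1^\top x)^2$, as in the formulations that stem from Motzkin and Straus (1965).

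## Background and Preliminaries

D$k$S is the problem of maximizing $x^\top Ax$ over $\mathcal U_k^n$. The relaxation of Liu et al. (2025) minimizes
$$F_\lambda(x)=-x^\top Ax+\lambda\big(\mathbf 1^\top x-2S_k(x)\big),\qquad x\in[0,1]^n. \tag{1}$$
We set $F_\lambda=+\infty$ outside the hypercube. Inside it, $F_\lambda=\min_{|T|=k}F_T$, where $F_T(x)=-x^\top Ax+\lambda\sigma_T^\top x$. The minimum is attained exactly at the top-$k$ sets of $x$.

**Definition 1 (Exactness).** The penalty $\lambda$ is *globally exact* if the global minimizers of (1) are the optimal solutions of D$k$S. It is *fully exact* if, in addition, the local minimizers of (1) are exactly the points of $\mathcal U_k^n$.

Every point of the finite set $\mathcal U_k^n$ is a local optimum of D$k$S. Full exactness is therefore the equivalence that Liu et al. prove for $\lambda>\sqrt nL$.

Starting from $x^{-1}=x^0\in[0,1]^n$, the PGM computes
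$$z^\ell=x^\ell+\gamma_\ell(x^\ell-x^{\ell-1}),\qquad y^\ell=(I+2\eta_\ell A)z^\ell,\qquad x^{\ell+1}=\big[y^\ell-\eta_\ell\lambda\sigma_{T_\ell}\big]_0^1, \tag{2}$$
where $T_\ell$ is any top-$k$ set of $y^\ell$. We call the entries of $y^\ell$ *scores*. By Liu et al. (2025, Proposition 2), $x^{\ell+1}$ globally minimizes $\frac12\|x-y^\ell\|^2+\eta_\ell\lambda(\mathbf 1^\top x-2S_k(x))$ over $[0,1]^n$.

**Definition 2 (Admissible Schedule).** Fix $1<c_1\le c_2$ and $0\le\bar\gamma<(c_1-1)/(2+2c_2)$. A schedule is *admissible* if $c_1L\le1/\eta_\ell\le c_2L$ and $0\le\gamma_\ell\le\bar\gamma$ for all $\ell$.

Note that $\bar\gamma<c_1/(2c_2)\le1/2$. Implied constants may depend on $c_1,c_2,\bar\gamma$ throughout.

Let $R(x)=\mathrm{dist}(0,\partial F_\lambda(x))$, where $\partial$ is the limiting subdifferential. A point is *critical* if $R(x)=0$. For admissible schedules, Liu et al. (2025, Proposition 3) prove
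$$\min_{0\le\ell\le J}R(x^{\ell+1})=O\Big(\sqrt{L\,(F_\lambda(x^0)-\min F_\lambda)/(J+1)}\Big). \tag{3}$$
We keep $\bar\gamma$ strictly below its limit because their constant is infinite at the limit. Two questions remain.

**(Q1):** Can the exponent in (3) be improved, at the price of a factor polynomial in $n$?

**(Q2):** Which penalties guarantee a feasible critical point after polynomially many iterations?

**The Descent Inequality:** We use the estimate behind (3), which goes back to Xu and Yin (2017), in the following form. Put $\kappa=(c_1-1-2\bar\gamma(1+c_2))/4>0$.

**Lemma 1.** *Let $\Phi=f+g$, where $\nabla f$ is $L$-Lipschitz and $g$ is proper and closed. Let $x^{-1}=x^0\in\mathrm{dom}\,g$ and $x^{\ell+1}\in\mathrm{prox}_{\eta_\ell g}(z^\ell-\eta_\ell\nabla f(z^\ell))$, with $z^\ell$ as in (2) and an admissible schedule. Put $\Delta_\ell=\|x^\ell-x^{\ell-1}\|$ and $E_\ell=\Phi(x^\ell)+\frac{(c_1-1)L}{4}\Delta_\ell^2$. Then*
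$$E_\ell-E_{\ell+1}\ge\kappa L(\Delta_\ell^2+\Delta_{\ell+1}^2),\qquad \mathrm{dist}(0,\partial\Phi(x^{\ell+1}))\le(1+c_2)L(\Delta_\ell+\Delta_{\ell+1}).$$

*Proof of Lemma 1:* Write $x,z,x^+,\eta$ for $x^\ell,z^\ell,x^{\ell+1},\eta_\ell$. Compare $x^+$ with $x$ in the proximal subproblem, and add the quadratic upper bound for $f$ at $x$. This gives
$$\begin{aligned}\Phi(x^+)-\Phi(x)&\le\big\langle\nabla f(x)-\nabla f(z)-\tfrac{x-z}{\eta},\,x^+-x\big\rangle-\tfrac{1/\eta-L}{2}\Delta_{\ell+1}^2\\&\le\bar\gamma(1+c_2)L\Delta_\ell\Delta_{\ell+1}-\tfrac{(c_1-1)L}{2}\Delta_{\ell+1}^2.\end{aligned}$$
The first claim follows from $2\Delta_\ell\Delta_{\ell+1}\le\Delta_\ell^2+\Delta_{\ell+1}^2$. The second follows from $\nabla f(x^+)-\nabla f(z)-(x^+-z)/\eta\in\partial\Phi(x^+)$. ∎

We also need to bound $R$ from below. A regular subgradient of a minimum is a regular subgradient of each active piece. Taking limits, every element of $\partial F_\lambda(x)$ equals $\nabla F_T(x)$ plus a normal vector of the hypercube, for some top-$k$ set $T$ of $x$.

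Suppose that at least $k$ entries of $x$ equal $1$ and that $x_\nu<1$. Then $\nu$ belongs to no top-$k$ set, so
$$\lambda-2(Ax)_\nu\ge-R(x),\qquad\text{and}\qquad\lambda-2(Ax)_\nu\le R(x)\ \text{ if }x_\nu>0. \tag{4}$$

## Main Results

For large penalties, (3) can be replaced by finite termination.

**Proposition 1.** *Let $0<\epsilon\le1$ and $\lambda\ge(1+\epsilon)(1+c_2)L$. For every graph, every $k$, every start and every admissible schedule, all but $O(\epsilon^{-2}(k+\log n))$ indices $\ell\ge0$ satisfy*
$$x^{\ell+1}=x^\ell\in\mathcal U_k^n\qquad\text{and}\qquad R(x^{\ell+1})=0.$$

The proof is in Part A of the appendix. The result covers the penalties $\lambda>\sqrt nL$ of Liu et al. once $n\ge4(1+c_2)^2$.

Below the threshold, we prove the lower bound
$$\min_{0\le\ell\le J}R(x^{\ell+1})=\Omega\Big(\frac1{\sqrt J\,\log J}\Big),\qquad x^0,\dots,x^{J+1}\notin\mathcal U_k^n. \tag{5}$$

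**Proposition 2.** *Fix $\beta\in(1,1+c_1)$. For every $J\ge2$ there are a connected graph with $n=O(\log J)$ vertices and a size $k$ such that, for $\lambda=\beta L$:*

*(a) the penalty is fully exact;*

*(b) for every admissible schedule there is a start $x^0\in[0,1]^n$ for which (5) holds.*

*The implied constants may depend on $\beta$.*

The proof is in Part B. On these instances, (3) and (5) differ by a power of $\log J$. Since $2^{o(n)}=J^{o(1)}$, no bound of the form $2^{o(n)}J^{-1/2-\epsilon}$ can hold for a fixed $\epsilon>0$. This answers (Q1) in the negative.

Moreover, $2^{\Omega(n)}$ iterations pass without a feasible or critical iterate. When $c_1=c_2$, Propositions 1 and 2 meet at $\lambda=L+1/\eta$. This gives the sharp threshold on $\lambda/L$ in (Q2).

The start in Proposition 2 comes from the intermediate value theorem and may need very high precision. For $\lambda<L$, a short explicit start suffices.

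**Proposition 3.** *Fix a nonempty open interval $\mathcal I\subset(0,1)$. For every $J\ge2$ there are a connected graph with $n=O(\log J)$ vertices and maximum degree $O(1)$, a size $k$, an integer $\lambda$ with $\lambda/L\in\mathcal I$, and a start $x^0$ with $O(\log n)$-bit entries such that:*

*(a) the penalty is globally exact;*

*(b) the bound (5) holds for every admissible schedule.*

*The implied constants may depend on $\mathcal I$.*

In practice the penalty is raised during the run. A variant of the last construction shows that the right moment to raise it can come exponentially late. The edge density of $x\in\mathcal U_k^n$ is $x^\top Ax/(k(k-1))$.

**Proposition 4.** *There is $c_0>0$ such that, for infinitely many $n$, there are a connected $n$-vertex graph, a size $k=\Theta(n)$ and a start $x^0$ with $O(\log n)$-bit entries with the following properties. The penalty $\lambda=100$ is globally exact. Run the PGM with any admissible step sizes and $\gamma_\ell=0$. Use $\lambda=100$ for $\ell<\ell_0$ and any penalties above $\sqrt nL$ for $\ell\ge\ell_0$.*

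*(a) If $\ell_0\le2^{c_0n}$, the method ends at a $k$-subgraph of edge density $56/(k-1)$.*

*(b) If $\ell_0$ is sufficiently large, it ends at a $k$-clique.*

Parts C and D prove these two propositions. All three constructions make the PGM follow the same auxiliary problem, which we describe next.

**A Long Quadratic Valley:** Let $d,m\ge1$ be integers, and put
$$\delta=2^{-m},\qquad N=1+3d+m,\qquad B=(48d)^{-2}.$$
The variable $w\in\mathbb R_+^N$ consists of $t$, of $u_i,v_i,\zeta_i$ for $1\le i\le d$, and of $\xi_j$ for $1\le j\le m$. Put $a_i=u_i+v_i$, $s_i=u_i-v_i$ and $a_0=\xi_0=t$. Define
$$r_i=s_i-2a_{i-1}+1,\qquad\pi_i=a_i+\zeta_i-1,\qquad\rho_j=2\xi_j-\xi_{j-1}-2^{j-1}\delta,$$
$$P(w)=\frac12\sum_{i=1}^d(r_i^2+\pi_i^2)+\sum_{i=1}^du_iv_i+\frac12\sum_{j=1}^m\rho_j^2,\qquad q(w)=P(w)-\delta t.$$

On the set $P=0$ we have $s_1=2t-1$ and $s_{i+1}=2|s_i|-1$. Hence $s_d$ crosses $[-1,1]$ exactly $2^{d-1}$ times as $t$ runs from $0$ to $1$. The terms $\pi_i$ keep the variables bounded. The terms $\rho_j$ allow the small slope $\delta$ to be expressed with integer coefficients.

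With $r_{d+1}=\rho_{m+1}=0$ and $\phi_i=\pi_i-2r_{i+1}$, the partial derivatives are
$$\begin{gathered}\partial_{u_i}q=r_i+\phi_i+v_i,\qquad\partial_{v_i}q=-r_i+\phi_i+u_i,\qquad\partial_{\zeta_i}q=\pi_i,\\ \partial_{\xi_j}q=2\rho_j-\rho_{j+1},\qquad\partial_tq=-2r_1-\rho_1-\delta.\end{gathered} \tag{6}$$
All multiples of $\delta$ cancel in (6), except for $2^m\delta=1$. Thus $\nabla q(w)=Hw+b$ with $H$ and $b$ integral. Expanding (6) shows that $H$ has a positive diagonal and
$$-2\le H_{\alpha\alpha'}\le6,\qquad\sum_{\alpha'}|H_{\alpha\alpha'}|\le20,\qquad|b_\alpha|\le4. \tag{7}$$

On $\mathbb R_+^N$ we have $2t=s_1+1-r_1\le2+\pi_1-r_1$, so $t\le1+\sqrt P$. Together with the definitions of $\pi_i$ and $\rho_j$, this gives
$$q\ge P/2-2\delta,\qquad\text{and}\qquad P(w)\le B\ \Longrightarrow\ w\in[0,3/2]^N. \tag{8}$$

The initial point $w^0$ has $t=0$, $(u_1,v_1)=(0,1)$, and $(u_i,v_i)=(1,0)$ for $i\ge2$. Its remaining entries are $\zeta_i=0$ and $\xi_j=(\xi_{j-1}+2^{j-1}\delta)/2$. All entries are multiples of $4^{-m}$, and $P(w^0)=q(w^0)=0$.

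Call $w\in\mathbb R_+^N$ *$\tau$-stationary*, for $\tau\ge0$, if $\partial_\alpha q(w)\ge-\tau$ for all $\alpha$ and $\partial_\alpha q(w)\le\tau$ whenever $w_\alpha>0$. The next lemma bounds the slope of the valley from below, including at its corners.

**Lemma 2.** *If $w$ is $\tau$-stationary and $t\le1$, then $\tau\ge\delta2^{-d}/6$.*

*Proof of Lemma 2:* Call an index $i\ge1$ *bad* if $a_i>1$ and $\phi_i>2\tau$. We first show that no index is bad.

Suppose that $i$ is bad. Then $\partial_{u_i}q+\partial_{v_i}q>2\tau$, so $u_i=0$ or $v_i=0$. If $u_i=0$, then $v_i>1$ and $r_i<0$, so $\partial_{v_i}q>\tau$, which is impossible. Hence $v_i=0$ and $u_i=a_i>1$, which gives $r_i\le\tau-\phi_i<-\tau$.

It follows that $2a_{i-1}=a_i+1-r_i>2$. Since $t\le1$, we have $i\ge2$. Also $\phi_{i-1}\ge a_{i-1}-1-2r_i>2\tau$, so $i-1$ is bad. Thus there is no smallest bad index, and hence there is none.

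Let $i\ge1$ maximize $a_i$. If $a_i>1+2\tau$, then $r_{i+1}\le0$ and $\phi_i\ge a_i-1>2\tau$, so $i$ would be bad. Therefore all $a_i\le1+2\tau$. Now $\pi_i\ge-\tau$, and either $\pi_i\le\tau$ or $\zeta_i=0$. In both cases $|\pi_i|\le2\tau$.

If $u_i>0$, then $\partial_{u_i}q\le\tau$ gives $r_i\le\tau-\phi_i$. If $u_i=0$, then $\partial_{v_i}q\ge-\tau$ gives $r_i\le\tau+\phi_i$. Exchanging $u_i$ and $v_i$ bounds $-r_i$ in the same way. Hence $|r_i|\le2|r_{i+1}|+3\tau$, and so $|r_1|\le3(2^d-1)\tau$.

Finally, $2\rho_j\ge\rho_{j+1}-\tau$ for all $j$, which gives $\rho_1\ge-\tau$. From $\partial_tq\ge-\tau$ we obtain $\delta\le\tau-2r_1-\rho_1\le6\cdot2^d\tau$. ∎

A sequence with small total squared movement needs many steps to traverse the valley, even if it cuts corners.

**Lemma 3.** *Let $w^0,\dots,w^{J'}\in\mathbb R_+^N$ start at the initial point above, with $J'\le d^24^d$. Suppose that $P(w^\ell)\le B$ for all $\ell$ and that $\sum_{\ell=1}^{J'}\|w^\ell-w^{\ell-1}\|^2\le B$. Then $t^\ell<1/2$ for all $\ell\le J'$.*

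*Proof of Lemma 3:* Suppose not, and truncate the sequence so that $t^{J'}\ge1/2$. Join consecutive points by segments, and put $\varepsilon=1/(24d)$. Since $\|\nabla^2P\|\le20$, we have $P\le B+\frac{20}8B\le\varepsilon^2$ on the whole path. There $|r_i|\le2\varepsilon$ and $0\le a_i-|s_i|=2\min(u_i,v_i)\le2\varepsilon$. Hence
$$\big|s_{i+1}-(2|s_i|-1)\big|\le6\varepsilon. \tag{9}$$

We claim that the path can be cut into $2^{i-1}$ consecutive arcs, possibly degenerate, on which the absolute endpoint differences of $s_i$ sum to some $\Lambda_i\ge2^{i-1}(1-12i\varepsilon)$. For $i=1$, this follows from $s_1=2t-1+r_1$.

For the inductive step, cut each arc in two. Cut at a zero of $s_i$ if its endpoint values have opposite signs, and at an endpoint otherwise. On the $2^i$ new arcs, the absolute endpoint differences of $|s_i|$ sum to $\Lambda_i$. By (9), $\Lambda_{i+1}\ge2\Lambda_i-12\varepsilon2^i$, which proves the claim.

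In particular, $\Lambda_d\ge2^{d-2}$. On the other hand, $\Lambda_d$ is at most $\sqrt2$ times the length of the path. By the Cauchy–Schwarz inequality, $\Lambda_d\le\sqrt{2J'B}\le\sqrt2\cdot2^d/48$. This is a contradiction. ∎

Given $J\ge2$, we let $d$ be the least integer with $d^24^d\ge J+1$. Each construction will choose $m$ so that $\delta=\Theta(d^{-2})$. Since $d2^d\le4\sqrt J$, we then have
$$N=\Theta(d)=\Theta(\log J),\qquad\delta2^{-d}=\Omega\Big(\frac1{\sqrt J\log J}\Big). \tag{10}$$

**From the Valley to a Graph:** Each graph contains $k$ *anchor* vertices that stay at value $1$ and have the highest scores. Edges to the anchors supply the linear term $b$.

The remaining obstacle is that an edge can only push its endpoints upwards, whereas $H$ has entries of both signs. Part C handles this by storing each variable together with its complement. That places some non-anchor vertices at value $1$, which is incompatible with the score gap needed near the threshold. Part B instead keeps all non-anchor values small and shifts $H$ by a rank-one matrix. The shift creates an unstable direction, which we control through one scalar in the start.

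## Conclusion

For constant admissible step sizes, the worst-case behavior of the PGM changes at $\lambda=L+1/\eta$. A fixed factor above this value, the method reaches a feasible critical point in $O(k+\log n)$ iterations. Between $L$ and this value, it can need $2^{\Omega(n)}$ iterations, and the exponent $1/2$ in its rate is optimal even for fully exact penalties.

The lower bounds use specially chosen starts and exact arithmetic. They make no claim about the uniform start used in the experiments of Liu et al., or about perturbed iterations. Like (3), our results do not cover FISTA weights, which tend to $1$.

## A: Proof of Proposition 1

Write $\lambda=(1+\mu)(1+c_2)L$ with $\mu\ge\epsilon$. Apply Lemma 1 to $F_\lambda$, and put $\Sigma_\ell=\Delta_\ell^2+\Delta_{\ell+1}^2$.

**An infeasible iterate requires a long step.** Suppose that $x^+=x^{\ell+1}\notin\mathcal U_k^n$ has $s$ nonzero entries. Dropping the index $\ell$, we claim that
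$$2\Sigma\ge\|x^+-z\|^2\ge\mu^2\max\{1,s-k\}. \tag{11}$$
The first inequality is immediate. For the second, let $W=I+2\eta A$. This matrix is entrywise nonnegative, $\|W\|\le1+\eta L$, and $\eta\lambda\ge(1+\mu)(1+\eta L)$.

First suppose that $x^+_\nu>0$ for some $\nu\notin T$. Then $y_\nu>\eta\lambda$. Since $T$ holds the largest scores, every vertex in the support of $x^+$ has score above $\eta\lambda$. Hence
$$\eta\lambda\sqrt s\le\|Wz\|\le(1+\eta L)\big(\sqrt s+\|x^+-z\|\big),$$
so $\|x^+-z\|\ge\mu\sqrt s$.

Otherwise $x^+$ vanishes outside $T$, and $x^+_\nu<1$ for some $\nu\in T$. Then $y_\nu<1-\eta\lambda$, whereas $(Wx^+)_\nu\ge0$. Therefore
$$\mu(1+\eta L)\le\eta\lambda-1\le\big(W(x^+-z)\big)_\nu\le(1+\eta L)\|x^+-z\|.$$
Since $s\le k$ in this case, (11) follows.

**Counting infeasible iterates.** On the hypercube,
$$F_\lambda(x)\ge-\tfrac L2\|x\|^2+\lambda\mathbf 1^\top x-2\lambda k\ge-2\lambda k.$$
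So $G_\ell=E_\ell+2\lambda k$ is nonnegative and nonincreasing, and $G_0\le3\lambda n$.

Let $x^{\ell+1}$ be infeasible. By (11), $\lambda\max\{1,s-k\}\le4(1+c_2)\epsilon^{-2}L\Sigma_\ell$. Also $F_\lambda(x^{\ell+1})\le\lambda s$. Lemma 1 now gives
$$\max\{\lambda,\;G_{\ell+1}-3\lambda k\}\le\lambda\max\{1,s-k\}+\tfrac{c_1L}4\Sigma_\ell\le Q\,(G_\ell-G_{\ell+1}),$$
where $1\le Q=O(\epsilon^{-2})$.

If $G_{\ell+1}\ge6\lambda k$, then $G_\ell\ge(1+\frac1{2Q})G_{\ell+1}$. This can happen $O(Q\log n)$ times. Every other infeasible iterate has $G_{\ell+1}<6\lambda k$ and lowers $G$ by at least $\lambda/Q$. There are at most $6kQ+1$ of those.

**Counting moves between feasible points.** Suppose that $x^{\ell-1}\ne x^\ell$ both lie in $\mathcal U_k^n$. Then $2\le\Delta_\ell^2\le2k$, so
$$E_{\ell-1}-E_\ell\ge2\kappa L,\qquad-\tfrac{Lk}2\le E_\ell+\lambda k\le\tfrac{(c_1-1)Lk}2.$$
There are at most $1+c_1k/(4\kappa)$ such indices.

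Combining the two counts, all but $O(\epsilon^{-2}(k+\log n))$ indices satisfy $x^{\ell+1}=x^\ell=x^{\ell-1}\in\mathcal U_k^n$. For these indices, Lemma 1 gives $R(x^{\ell+1})=0$. ∎

## B: Proof of Proposition 2

**The graph.** Fix an integer $M$ with $6/M<1-(\beta-1)/c_1$. In particular $M\ge7$. Then fix a large integer $\Gamma$ such that, with $\varepsilon=\Gamma^{-1}+\Gamma^{-1/2}$,
$$\beta\varepsilon\le1,\qquad\beta(\Gamma-2)>\Gamma,\qquad2\Gamma\ge3\beta,\qquad\frac{\beta(1+3\varepsilon)-1}{c_1}<1-\frac6M. \tag{12}$$
Neither constant depends on $d$ or $m$. We choose $m\ge2\beta$ below.

Append $N$ further variables $p$ to $w$, write $\tilde w=(w,p)$, and extend $H$ and $b$ by zeros. For each of the $2N$ indices $\alpha$, create a class $V_\alpha$ of $12M$ vertices. Give every vertex of $V_\alpha$ exactly $M(6-H_{\alpha\alpha'})$ neighbors in $V_{\alpha'}$, including when $\alpha'=\alpha$. The required regular graphs exist because these numbers lie in $[0,8M]$ and the class size is even. The classes contain $n_0=24MN$ vertices in total.

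Add $k=\Gamma n_0$ anchors, and join each vertex of $V_\alpha$ to $k-18N-b_\alpha$ of them. On the anchors, place the $D$-regular circulant graph with offsets $\pm1,\dots,\pm D/2$, for an even $D\le k-2$. Then
$$D\le\|A\|\le D+n_0+\sqrt{kn_0}=D+\varepsilon k. \tag{13}$$

Choose the least even $D$ for which $\beta\|A\|>k$. By (12) and (13), it exists and is positive, so the graph is connected. Raising $D$ by $2$ changes $\|A\|$ by at most $2$. Therefore
$$\lambda/2=\beta\|A\|=k+\theta,\qquad0<\theta\le2\beta\le N.$$

**Full exactness.** We use only $\lambda>2k$ and $\lambda>L$. Near $\mathbf 1_T\in\mathcal U_k^n$ we have $F_\lambda=F_T$. Its partial derivatives at $\mathbf 1_T$ are negative on $T$ and at least $\lambda-2k>0$ elsewhere. So $\mathbf 1_T$ is a local minimizer.

Conversely, let $x$ be a local minimizer of $F_\lambda$. It is then a local minimizer of $F_T$ over the hypercube for each top-$k$ set $T$ of $x$. Hence $x=1$ on $T$. Moreover, every $\nu\notin T$ with $x_\nu>0$ has $2(Ax)_\nu\ge\lambda$, with equality if $x_\nu<1$.

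If more than $k$ entries equal $1$, then every vertex avoids some top-$k$ set. This gives $L\|x\|^2\ge2x^\top Ax\ge\lambda\mathbf 1^\top x\ge\lambda\|x\|^2$, which is impossible. So exactly $k$ entries equal $1$.

A fractional vertex $\nu$ would have $(Ax)_\nu=\lambda/2>k$, and hence a fractional neighbor $\nu'$. Increasing both entries by a small $h$ would lower $F_T$ by $2h^2$. Thus $x\in\mathcal U_k^n$. Since $F_\lambda=-x^\top Ax-\lambda k$ on $\mathcal U_k^n$, part (a) follows.

**An auxiliary iteration.** Let $X(\tilde w)$ equal $1$ on the anchors and $\tilde w_\alpha/M$ on $V_\alpha$. Define
$$e(\tilde w)=\mathbf 1^\top\tilde w-3N-\theta/6,\qquad\tilde q(\tilde w)=q(w)-3e(\tilde w)^2.$$
Counting neighbors gives, for $\nu\in V_\alpha$,
$$\lambda/2-(AX(\tilde w))_\nu=(H\tilde w+b)_\alpha-6e(\tilde w)=\partial_\alpha\tilde q(\tilde w). \tag{14}$$

Fix an admissible schedule. Run the iteration of Lemma 1 with $f=2M\tilde q$ and with $g$ the indicator of $[0,2]^N\times\mathbb R^N$. Start it at $(w^0,\omega\mathbf 1)$, where $\omega\in\mathbb R$. The lemma applies because
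$$\|\nabla^2f\|\le2M(20+12N)\le3n_0\le2k/\beta\le L.$$

By symmetry, $p^\ell=p_\ell\mathbf 1$ for scalars $p_\ell$. Since $w^\ell$ stays in a box,
$$p_{\ell+1}=(1+12MN\eta_\ell)\big(p_\ell+\gamma_\ell(p_\ell-p_{\ell-1})\big)+(\text{a bounded function of }\omega).$$
By induction, $p_\ell$ equals $\chi_\ell\omega$ plus a bounded function of $\omega$, where $1=\chi_0\le\chi_1\le\cdots$.

Write $e_\ell=e(\tilde w^\ell)$. Then $e_{J+1}$ is continuous in $\omega$ and tends to $\pm\infty$ as $\omega\to\pm\infty$. We fix $\omega$ so that $e_{J+1}=0$.

**The iteration stays in the valley.** We have $E_0=-6Me_0^2\le0$. By (8), $E_{J+1}\ge2Mq(w^{J+1})\ge-4M\delta$. Lemma 1 therefore gives
$$e_0^2\le\delta,\qquad\sum_{\ell=0}^J(\Delta_\ell^2+\Delta_{\ell+1}^2)\le\frac{4M\delta}{\kappa L}\le\frac\delta\kappa,\qquad q(w^\ell)\le3e_\ell^2\quad(\ell\le J+1).$$

The variables $p$ are unconstrained, so every subgradient of $f+g$ has $p$-part $-12Me\mathbf 1$. For $0\le\ell\le J$, the second inequality of Lemma 1 yields
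$$144M^2Ne_{\ell+1}^2\le2(1+c_2)^2L^2\cdot\frac{4M\delta}{\kappa L}.$$
Since $L\le2n=48(\Gamma+1)MN$, we obtain $e_\ell^2\le C\delta$ for all $\ell\le J+1$. The constant $C$ is independent of $d$, $m$ and the schedule. By (8), $P(w^\ell)\le(6C+4)\delta$.

Choose the least integer $m\ge2\beta$ with $\delta\max\{6C+4,1/\kappa\}\le B$. Then (10) holds, so $n=O(\log J)$. Lemma 3 applies with $J'=J+1$. For all $\ell\le J+1$, we conclude that $|e_\ell|\le1$ and
$$t^\ell<\tfrac12,\qquad w^\ell\in[0,\tfrac32]^N,\qquad p_\ell=3+\frac{\theta/6+e_\ell-\mathbf 1^\top w^\ell}N\in[1,4]. \tag{15}$$

**The PGM follows the auxiliary iteration.** Take $x^0=X(\tilde w^0)$, which lies in $[0,1]^n$ by (15). We show by induction that $x^\ell=X(\tilde w^\ell)$ for $\ell\le J+1$.

By (15), class vertices have $|z^\ell_\nu|\le6/M<1$. Their scores are at most $6/M+2\eta_\ell(k+n_0)$. Anchor scores are at least $1+2\eta_\ell(D-n_0)$. By (12), (13) and $k<\beta\|A\|$,
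$$2\eta_\ell(k-D+2n_0)\le\frac{(1+3\varepsilon)k-\|A\|}{c_1\|A\|}<1-\frac6M.$$
So $T_\ell$ is the set of anchors. They remain at $1$ because $\lambda>2n_0$.

The map $X$ is affine. By (14), the PGM update on the classes is therefore the auxiliary gradient step, followed by clipping $\tilde w$ to $[0,M]^{2N}$. By (15), this clipping agrees with the auxiliary projection. The induction is complete.

**The residual.** The vertices that represent $p$ are fractional, so $x^\ell\notin\mathcal U_k^n$. Applying (4) and (14) to them gives $12|e_\ell|\le R(x^\ell)$.

On the other classes, (4) and (14) show that $w^\ell$ is $\tau$-stationary for $\tau=R(x^\ell)/2+6|e_\ell|\le R(x^\ell)$. Lemma 2 gives $R(x^\ell)\ge\delta2^{-d}/6$ for all $\ell\le J+1$. Together with (10), this proves (5). ∎

## C: Proof of Proposition 3

Choose even integers $D\ge50$ and $D^*\ge D+50$ with $[D/(D^*+1),\,D/D^*]\subset\mathcal I$. Put $\lambda=2D$. Let $m$ be the least integer with $\delta\le B\min\{\kappa,1/4\}$, so that (10) holds.

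**The graph.** For each coordinate $\alpha$ of $w$, create two classes $V_\alpha^+$ and $V_\alpha^-$ of $12$ vertices each. Place a $2|H_{\alpha\alpha'}|$-regular bipartite graph between each of the following pairs of classes:

- $V_\alpha^+$ and $V_{\alpha'}^+$, and also $V_\alpha^-$ and $V_{\alpha'}^-$, when $H_{\alpha\alpha'}<0$;
- $V_\alpha^+$ and $V_{\alpha'}^-$ when $H_{\alpha\alpha'}>0$, including when $\alpha=\alpha'$.

Add $k$ anchors carrying a connected $(D+6)$-regular circulant graph. With $h_\alpha^\pm=\sum_{\alpha'}[\pm H_{\alpha\alpha'}]_+$, join each vertex of $V_\alpha^\pm$ to $D-2h_\alpha^\pm\mp b_\alpha$ anchors. By (7), this number lies in $[D-44,D+4]$, and class vertices have degree at most $D+44$.

Finally, add a set $K$ of $k$ vertices carrying a connected $D^*$-regular circulant graph, and join one of them to an anchor. Take $k=\Theta(N)$ large enough that the circulants exist and that each anchor can be given at most one non-anchor neighbor.

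The graph is connected, has $\Theta(N)$ vertices, and has maximum degree $D^*+1$. Hence $D^*\le\|A\|\le D^*+1$ and $\lambda/L\in\mathcal I$.

**Global exactness.** On an edge with $\nu\notin K$ and $\nu'\in K$, use $2x_\nu x_{\nu'}\le2x_\nu$. On all other edges, use $2x_\nu x_{\nu'}\le x_\nu+x_{\nu'}$. This gives
$$x^\top Ax\le D^*\sum_{\nu\in K}x_\nu+(D+46)\sum_{\nu\notin K}x_\nu.$$
Substitute this bound into $F_T$ and minimize each coordinate separately. With $j=|T\setminus K|=|K\setminus T|$, we obtain
$$F_T(x)\ge-k(D^*+\lambda)+j\big(\min\{D^*,\lambda\}-D-46\big).$$
The coefficient of $j$ is positive. For $j=0$, equality holds exactly at $x=\mathbf 1_K$. So $\mathbf 1_K$ is the unique minimizer of $F_\lambda$, and hence also the unique solution of D$k$S. This proves (a).

**An auxiliary iteration.** Fix an admissible schedule. Starting from $w^{-1}=w^0$, define
$$\hat w^\ell=w^\ell+\gamma_\ell(w^\ell-w^{\ell-1}),\qquad w^{\ell+1}=\big[\hat w^\ell-4\eta_\ell\nabla q(\hat w^\ell)\big]_+. \tag{16}$$
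Since $\|4H\|\le80\le L$, Lemma 1 applies to $4q$ on $\mathbb R_+^N$. Here $E_0=0$ and $E_\ell\ge-8\delta$. Together with (8), this gives, for all $\ell$,
$$P(w^\ell)\le4\delta\le B,\qquad w^\ell\in[0,\tfrac32]^N,\qquad\sum_{i\ge1}\|w^i-w^{i-1}\|^2\le\frac{8\delta}{\kappa L}\le B. \tag{17}$$
By Lemma 3, $t^\ell<1/2$ for $\ell\le d^24^d$.

From (6), (7) and (17), we get $\|\nabla q(\hat w^\ell)\|_\infty\le\frac32+4\sqrt{2B}+10\sqrt B<2$. Induction in (16) then gives $\|w^\ell-w^{\ell-1}\|_\infty\le16/(c_1L)$. Since $\bar\gamma<c_1/(2c_2)$,
$$\|\hat w^\ell-w^\ell\|_\infty\le8\eta_\ell. \tag{18}$$

**The PGM follows the auxiliary iteration.** Let $X(w)$ equal $w_\alpha/2$ on $V_\alpha^+$ and $1-w_\alpha/2$ on $V_\alpha^-$. Let it equal $1$ on the anchors and $0$ on $K$. Counting neighbors gives
$$(AX(w))_\nu=D\mp\partial_\alpha q(w)\qquad(\nu\in V_\alpha^\pm). \tag{19}$$
Take $x^0=X(w^0)$. Its entries have $O(m)=O(\log n)$ bits. We show by induction that $x^\ell=X(w^\ell)$.

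Since $X$ is affine, $z^\ell=X(\hat w^\ell)$. The scores satisfy the following bounds.

- Class vertices have score at most $1+2\eta_\ell(D+4)$, by (18) and (19).
- Anchors have score at least $1+2\eta_\ell(D+5)$, since each has at most one non-anchor neighbor.
- Vertices of $K$ have $(Az^\ell)_\nu\le D$, and hence score at most $\eta_\ell\lambda$.

Thus $T_\ell$ is the set of anchors. The anchors remain at $1$, and $K$ remains at $0$.

By (19), the unclipped update on $V_\alpha^+$ is $\frac12(\hat w_\alpha^\ell-4\eta_\ell\partial_\alpha q(\hat w^\ell))$. On $V_\alpha^-$, it is one minus this number. Since $w_\alpha^{\ell+1}\le3/2$, clipping gives $x^{\ell+1}=X(w^{\ell+1})$.

**The residual.** Each $x^\ell$ has more than $k$ positive entries, so it is infeasible. The entries on $V_\alpha^+$ are below $1$, so (4) and (19) show that $w^\ell$ is $(R(x^\ell)/2)$-stationary. Lemma 2 gives $R(x^\ell)\ge\delta2^{-d}/3$ for $\ell\le J+1$. Together with (10), this proves (b). ∎

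## D: Proof of Proposition 4

Use the construction and start of Part C with $D=50$ and arbitrary large $d$, but make $K$ a clique. Replace its single outgoing edge by the following edges.

- One vertex $\nu_0\in K$ is joined to $D-1$ anchors and to four vertices of $V_t^+$.
- Further vertices $\nu_1,\dots,\nu_D\in K$ are joined to $D$ anchors each.

As before, take $k=\Theta(N)$ large enough that each anchor has at most one non-anchor neighbor. Then $n=\Theta(d)$. The exactness argument of Part C applies with $D^*=k-1$, because each vertex outside $K$ has at most one neighbor in $K$ and at most $D+44$ other neighbors.

We first hold $\lambda=100$ fixed. Let $w^\ell$ be given by (16) with $\gamma_\ell=0$.

**Early iterations.** We have $(AX(w))_{\nu_0}=D-1+2t$, and $(AX(w))_\nu\le D$ on the rest of $K$. So the induction of Part C continues while $t^\ell\le1/2$. Hence $T_\ell$ is the set of anchors for all $\ell\le d^24^d$. This bound is at least $2^{c_0n}$ for a constant $c_0>0$.

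**Late iterations.** We claim that $x^\ell\ge X(w^\ell)$ entrywise for all $\ell$. Since $A\ge0$, induction gives
$$x^{\ell+1}\ge\big[(I+2\eta_\ell A)X(w^\ell)-\eta_\ell\lambda\mathbf 1\big]_0^1\ge X(w^{\ell+1}).$$
The last inequality holds on the classes by (19). It holds on the anchors because each has $D+6$ anchor neighbors, and it is trivial on $K$.

By (17) and Lemma 1, $w^\ell$ is $\tau_\ell$-stationary with $\tau_\ell\to0$. Lemma 2 then forces $t^\ell>1$ for all large $\ell$. Consequently $(Ax^\ell)_{\nu_0}\ge D+1$ for all large $\ell$.

A vertex with this property gains at least $2/(c_2L)$ per iteration until it reaches $1$, and it then stays there. This applies first to $\nu_0$, then to $\nu_1,\dots,\nu_D$, and then to the rest of $K$.

From then on, scores on $K$ are at least $1+2\eta_\ell(k-1)$, while all other scores are at most $1+2\eta_\ell(D+45)$. So $T_\ell=K$ for all large $\ell$.

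**Raising the penalty.** The maximum degree is at most $2(k-1)\le L$, so all scores lie in $[0,3]$. Once $n\ge9c_2^2$, every penalty $\lambda>\sqrt nL$ has $\eta_\ell\lambda\ge3$. Hence $x^{\ell+1}=\mathbf 1_{T_\ell}$ for $\ell\ge\ell_0$.

The indicators of the anchors and of $K$ are both fixed points of this update. Indeed, in either set, each member has more neighbors in the set than any outside vertex has. The method therefore ends at $\mathbf 1_{T_{\ell_0}}$, and $T_{\ell_0}$ depends only on the penalties used before iteration $\ell_0$.

For $\ell_0\le2^{c_0n}$, this set consists of the anchors, which induce a $56$-regular graph. For all sufficiently large $\ell_0$, it is the clique $K$. ∎
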